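# Asymmetric First-Price Auctions with a Binding Reserve Price: A Sharp Threshold for Root-$L$ Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a smooth moment of one bidder's private value can be estimated from $L$ first-price auctions with asymmetric independent private values and a fixed binding reserve price. All submitted bids and the bidders' identities are observed. Above the reserve, the value densities have a common support, are positive, and have $R\ge1$ continuous derivatives. The moment involves only values above the reserve and has a nonzero slope there. Let $\rho$ be the bidder's reverse hazard rate at the reserve divided by the sum of those of the rivals. We show that the parametric rate is attainable if and only if $\rho<4$. The minimax rate is $(\ln L/L)^{1/2}$ at $\rho=4$ and $L^{-(R+2/\rho)/(2R+1)}$ for $\rho>4$. One estimator attains all these rates without knowing $\rho$. For $\rho\ge4$, every estimator fails to be $\sqrt L$-consistent on a residual set of infinitely differentiable structures.

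## 1 Introduction

The structural analysis of auctions reads bids as equilibrium responses to private values and tries to recover the distribution of those values. Applications often need only a few features of that distribution, such as a mean value or a bidder's expected profit. It matters in practice whether these features can be estimated as precisely as a sample mean.

Two kinds of procedures are available. Direct procedures solve a parametric version of the game (Donald and Paarsch, 1993). Indirect procedures follow Guerre, Perrigne and Vuong (2000), hereafter GPV, and use the first-order condition to convert each bid into a value. They extend readily to asymmetric bidders (Flambard and Perrigne, 2006), but they require a nonparametric estimate of the bid density.

Aryal, Gabrielli and Vuong (2014), hereafter AGV, insert the recovered values into smooth moment conditions. For symmetric bidders and a non-binding reserve price, they report convergence at the rate $\sqrt L$, where $L$ is the number of auctions. They then outline several extensions, among them a binding reserve price and, separately, asymmetric bidders. They state without proof that such features alter the variance but not the rate. The strongest results we know for asymmetric bidders are those of Pinkse and Schurter (2019), who estimate the mean value and the expected profit efficiently at the rate $\sqrt L$. They assume that the reserve does not bind and regard a binding reserve as a minor complication for many objects.

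We show that these results cannot be extended to all auctions with both features, and we find exactly how far they extend. Let $F_i$ and $f_i$ be the value distribution and density of bidder $i$, let $r$ be the reserve, and put

$$\rho=\frac{f_1(r)/F_1(r)}{\sum_{j\ge2}f_j(r)/F_j(r)}.$$

Consider a smooth moment of bidder 1's value above $r$, with nonzero slope at $r$. With positive smooth densities, it can be estimated at the rate $\sqrt L$ if and only if $\rho<4$. The number $\rho/(1+\rho)$ is the probability that bidder 1 has the highest value, given that the highest value equals $r$. The parametric rate is therefore lost when this probability reaches four fifths. Beyond that point we obtain the exact minimax rate, for any fixed number of bidders with possibly different distributions.

The reason is that a dominant bidder's low bids fall where rivals seldom bid. Suppose $\rho\ge2$, and consider the values of bidder 1 at a distance of order $x$ from the reserve. They have probability of order $x$, and their markups are of order $x$. We show that only about $Lx^\rho$ rival bids fall in the corresponding range of bids. Those bids reveal the markups with relative error $(Lx^\rho)^{-1/2}$, which contributes $L^{-1/2}x^{2-\rho/2}$ to the error in the moment. When $\rho>4$, this contribution grows as $x$ falls, until smoothness allows extrapolation.

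Several ingredients have precedents. GPV found the square-root behavior of inverse strategies at the reserve for symmetric bidders. Unequal exponents appear in the closed-form solution of Kaplan and Zamir (2012) for two uniform bidders. We need, and prove, bounds that are uniform over a nonparametric class with any number of bidders. The loss of the parametric rate through large inverse weights is familiar from Khan and Tamer (2010). In auctions, slow rates are known when only the price or the winning bid is recorded (Armstrong, 2013; Menzel and Morganti, 2013; Cherapanamjeri et al., 2022). Here every submitted bid is recorded and the value densities are bounded away from zero. The lack of overlap is created by the equilibrium.

Section 2 describes the model and the estimator. Section 3 states the lower and upper bounds. Section 4 gives examples, Section 5 records some extensions, and Section 6 concludes. All proofs are in the Appendix.

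## 2 The Model

### 2.1 The Asymmetric IPV Model with a Binding Reserve Price

One object is sold by first-price sealed bidding to $I\ge2$ risk-neutral bidders. Their values $V_i\sim F_i$ are independent and have a common upper endpoint. We change the origin and unit of money so that the announced reserve is $0$ and the upper endpoint is $1$. Bidders with negative values do not bid.

Let $k_i=f_i/F_i$ be the reverse hazard rate on $[0,1]$, so that $F_i(v)=\exp(-\int_v^1k_i)$. We call $k=(k_1,\dots,k_I)$ the structure. How the mass $F_i(0)>0$ is spread below the reserve is irrelevant. Write $\|k\|_R$ for the largest supremum norm of the derivatives of the $k_i$ of orders $0,\dots,R$.

**Assumption A1:** *The data come from $L$ independent auctions with the same $I$ bidders, the same structure and the same known reserve. For each bidder we observe the bid, or the fact that no bid was made.*

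**Assumption A2:** *For an integer $R\ge1$ and some $M>1$, the structure belongs to*
$$\mathcal K_R(M)=\{k\in C^R[0,1]^I:\ \|k\|_R\le M,\ \ k_i\ge1/M\text{ for all }i\}.$$

Thus the reserve binds for every bidder, and above it the densities are bounded away from zero and have $R$ bounded continuous derivatives. The index of interest is
$$\rho(k)=k_1(0)\Big/\sum_{j\ge2}k_j(0).$$

We work with log bids $S_i=\ln B_i$ and set $S_i=-\infty$ when there is no bid. Let $x_i(s)$ be the value at which bidder $i$ bids $e^s$. Define
$$G_i(s)=F_i(x_i(s)),\qquad p_i=\frac{G_i'}{G_i}=k_i(x_i)x_i',\qquad q_i=\sum_{j\ne i}p_j,\qquad X_i=x_i-e^s .$$
Here $G_i$ is the distribution function of $S_i$ and $X_i$ is the markup. We use the following result of Lebrun (1999, 2006), written on the log scale.

**Equilibrium.** *Under A2 an equilibrium exists, and the bids of types above the reserve are uniquely determined. Functions $x_1,\dots,x_I$ are the equilibrium inverse strategies if and only if, for some $\bar s<0$, they are strictly increasing and differentiable on $(-\infty,\bar s]$, they satisfy*
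$$X_i>0,\qquad X_iq_i=e^s,\qquad x_i(\bar s)=1\qquad(i=1,\dots,I),\tag{1}$$
*and $x_i(-\infty)=0$ for all but at most one $i$.*

Lemma 1 shows that there is no exceptional bidder under A2. Hence $G_i(-\infty)=F_i(0)$ is the probability of no bid. We write $G_i^\circ=G_i-G_i(-\infty)$. For bidder 1 we abbreviate
$$x=x_1,\quad X=X_1,\quad q=q_1,\quad g=G_1',\quad H=\prod_{j\ge2}G_j,\quad w=\ln\frac{H}{H(-\infty)}.$$
The function $H$ is bidder 1's probability of winning, and $w'=q$. The parameter of interest is
$$\theta(k)=\mathrm E\big[m(V_1,B_1,H(S_1))\,\mathbf 1(V_1>0)\big]=\int_{-\infty}^{\bar s}m(x,e^s,H)\,g\,ds.\tag{2}$$

**Assumption A3:**

*(i) The function $m$ is known and three times continuously differentiable on $[0,1]^3$.*

*(ii) Its partial derivative in the first argument satisfies $m_1(0,0,h)\ne0$ for $0<h<1$.*

The choice $m(v,b,h)=(v-b)h$ gives bidder 1's expected profit. Functions of $v$ alone give the moments of the value above the reserve, including the mean of the value and of its logarithm in the original units.

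### 2.2 The Two Step Estimator

Put $\eta=L^{-1/(2R+1)}$. For two vectors of distribution functions on $[-\infty,\infty)$, define the distance
$$d(G,\tilde G)=\max_i\Big\{\sqrt L\,\|G_i-\tilde G_i\|_\infty+\eta^{-R}\big\|(1+G_i^\circ/\eta)^{3/8}-(1+\tilde G_i^\circ/\eta)^{3/8}\big\|_\infty\Big\}.$$
The second term requires a closer fit near the reserve, where the sampling error in $G_i^\circ$ is small.

In the first step, let $\mathbb G$ collect the empirical distributions of log bids in the first $\lfloor L/2\rfloor$ auctions. Choose $\hat k\in\mathcal K_R(M)$ whose equilibrium bid distributions minimize the distance to $\mathbb G$ to within $1$. These distributions form a separable set under $d$, so the choice can be made measurably from a countable family.

The second step is a sample-split linear correction, a device familiar from Bickel (1982). Fix a nondecreasing $C^\infty$ function $\chi_0$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a structure $k$ and large $L$, define $s_0$ by $w(s_0)=\eta$, and let
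$$A=m_1(x,e^s,H)\frac{Xg}{q},\qquad a_k(s)=\chi_0(s-s_0)\frac{A(s)}{H(s)}\,\mathbf 1(s\le\bar s),$$
with $a_k(-\infty)=0$. Let $Y_\ell$ be the highest log bid of bidders $2,\dots,I$ in auction $\ell$. Its distribution is $H$, which we write $\hat H$ under $\hat k$. The estimator is
$$\hat\theta=\theta(\hat k)+\int a_{\hat k}\,d\hat H-\frac1{\lceil L/2\rceil}\sum_{\ell>\lfloor L/2\rfloor}a_{\hat k}(Y_\ell).\tag{3}$$
It uses $R$ and $M$ but not $\rho$. Its purpose is to establish which rates are attainable, and we make no claim that it is easy to compute.

## 3 Asymptotic Properties

Define
$$\delta_L(\rho)=L^{-1/2}\Big(1+\int_\eta^1t^{4/\rho-2}\,dt\Big)^{1/2}.$$
This is increasing in $\rho$. For fixed $\rho$ its order is
$$\delta_L(\rho)\asymp\begin{cases}L^{-1/2},&\rho<4,\\ (\ln L/L)^{1/2},&\rho=4,\\ L^{-(R+2/\rho)/(2R+1)},&\rho>4.\end{cases}$$

### 3.1 Lower Bounds

**Proposition 1.** *Assume A1 and A3. Let $k$ satisfy A2 with $\rho=\rho(k)\ge2$, and let $\epsilon_0>0$. There is $c>0$ such that, for all large $L$, some positive $C^R$ structure $\tilde k$ has the following properties.*

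*(i) $\|\tilde k-k\|_R\le\epsilon_0$ and $\rho(\tilde k)=\rho$. If $k$ is $C^\infty$, so is $\tilde k$.*

*(ii) Every bidder other than bidder 2 has the same bid distribution under $k$ and $\tilde k$.*

*(iii) For every estimator $\check\theta$,*
$$\max_{k'\in\{k,\tilde k\}}\Pr\nolimits_{k'}\big(|\check\theta-\theta(k')|\ge c\,\delta_L(\rho)\big)\ge\tfrac14 .$$

The bound holds in every neighborhood of every structure with index $\rho$, so it does not depend on a specially chosen distribution. By (ii), it holds even for an econometrician who is told bidder 1's bid distribution.

A minimax bound does not by itself exclude $\sqrt L$-asymptotic normality at each fixed structure, which is the form of AGV's result. The next proposition excludes it, even under infinite smoothness. Let $\mathcal K_\infty^\rho$ be the set of positive $C^\infty$ structures with index $\rho$, with the topology given by the norms $\|\cdot\|_R$, $R\ge1$. It is an open subset of a closed hyperplane in a Fréchet space, and hence a Baire space.

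**Proposition 2.** *Assume A1 and A3, and let $\rho\ge4$. For any sequence of estimators $\check\theta_L$, the set of $k\in\mathcal K_\infty^\rho$ at which $\sqrt L(\check\theta_L-\theta(k))=O_p(1)$ is meager.*

### 3.2 Attainability

**Proposition 3.** *Under A1, A2 and A3-(i), the estimator (3) satisfies*
$$\lim_{C\to\infty}\ \limsup_{L\to\infty}\ \sup_{k\in\mathcal K_R(M)}\Pr\nolimits_k\big(|\hat\theta-\theta(k)|>C\,\delta_L(\rho(k))\big)=0.$$

Thus one derivative of the densities suffices for the parametric rate when $\rho<4$, and no number of derivatives suffices when $\rho\ge4$. Suppose $\rho\ge2$ and the interior of $\mathcal K_R(M)$ contains a structure of index $\rho$. Then Propositions 1 and 3 show that $\delta_L(\rho)$ is the minimax rate in probability over $\{k\in\mathcal K_R(M):\rho(k)\le\rho\}$.

The upper bound uses the first-order conditions of all bidders. Below $s_0$, rival bids are scarce. A dominant bidder 1 bids often there, however, and these bids reveal the rivals' inverse strategies. The rivals' value densities can be extrapolated to that region with error $\eta^R$. Together, these two pieces of information give the rivals' bid distribution, and hence bidder 1's markups.

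## 4 Examples

### 4.1 A Bidding Ring

Suppose $n$ firms bid as one, using the highest of their values, against $I-1$ outsiders, as in Marshall et al. (1994). If all firms draw from the same $F$, with a positive smooth density above the reserve, then $F_1=F^n$ and $\rho=n/(I-1)$. This holds for every such $F$ and every binding reserve.

Consider an econometrician who does not impose the relation $F_1=F^n$. Against one outsider, the expected profit of a ring of three is estimable at the parametric rate. For a ring of four the best rate is $(\ln L/L)^{1/2}$. For a ring of eight, with $R=1$, it is $L^{-5/12}$.

### 4.2 Lognormal Values

In the original units, let two bidders have lognormal values, truncated above at a common point. Let the log standard deviation be $\sigma$ for both, and the log means be $\ln r+\sigma$ and $\ln r-\sigma$. With $\mathcal N$ the standard normal distribution function, $\rho=\mathcal N(1)/\mathcal N(-1)\approx5.3$. Propositions 1 and 2 therefore apply in every nonparametric neighborhood of this design.

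## 5 Extensions

### 5.1 Conditional Moments and Covariates

With a binding reserve, AGV propose moments conditional on participation. Such a moment equals $\theta(k)/\Pr(V_1>0)$. The denominator is bounded away from zero, is estimable at the parametric rate, and is the same under the two structures of Proposition 1. All three propositions therefore carry over.

The lower bounds also carry over to models with covariates $Z$, because $Z$ may be independent of the values. For example, in the original units they apply to the intercept in $\mathrm E[\ln V_1\mid V_1>r,Z]=\theta_0+Z^T\theta_1$. We do not prove an upper bound with covariates.

### 5.2 Unequal Smoothness

The proof of Proposition 3 uses Lemmas 1 and 2 only with $R=1$. Higher derivatives enter once, in the extrapolation of $k_j$ for $j\ge2$. The same rate is therefore attained if the class bounds only one derivative of $k_1$. The number $R$ in the rate is the smoothness of the rivals' densities.

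## 6 Conclusions

With asymmetric bidders and a binding reserve, smooth primitives and smooth moment conditions do not guarantee the parametric rate. For the moments in A3, it is attainable exactly when the bidder's reverse hazard rate at the reserve is less than four times the rivals' total. This always holds for a bidder who has an identically distributed rival, and it can fail for at most one bidder in an auction. The cases that call for care are those with a single dominant firm or ring. Limit distributions and confidence intervals for $\rho\ge4$ remain to be developed.

## Appendix: Proofs of Asymptotic Properties

We write $f\lesssim h$ for $f\le Ch$, and $f\asymp h$ when both $f\lesssim h$ and $h\lesssim f$. Unless stated otherwise, constants depend only on $(I,R,M,m)$. We often use the identity $L^{-1/2}=\eta^{R+1/2}$.

For functions of $s$, write $f\in O_n(h)$ if $|f^{(j)}|\lesssim h$ pointwise for $0\le j\le n$. The product and chain rules give three facts:

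- $O_n(h_1)\,O_n(h_2)\subset O_n(h_1h_2)$.
- If $f\in O_n(h)$ and $f\gtrsim h$, then $1/f\in O_n(1/h)$.
- A function with $n$ bounded derivatives, evaluated at elements of $O_n(1)$, is in $O_n(1)$.

We also use the Landau–Kolmogorov inequality. On an interval of length one, if $|f|\le\alpha$ and $|f^{(n)}|\le\beta$, then
$$|f^{(j)}|\le C_n\,\alpha^{1-j/n}\max(\alpha,\beta)^{j/n},\qquad 0\le j\le n.\tag{A.1}$$

### The Equilibrium near the Reserve

**Lemma 1.** *Under A2, for every $i$ and on $(-\infty,\bar s]$:*

*(i) $X_i\asymp x_i\asymp x_i'\asymp p_i$ and $x_iq_i\asymp e^s$. Moreover $e^{\bar s}\asymp1$.*

*(ii) $x_i,X_i\in O_{R+1}(x_i)$, $q_i\in O_{R+1}(q_i)$, and $p_i\in O_R(x_i)$.*

*Proof.* Let $P=\sum_ip_i$. Then
$$P=\frac1{I-1}\sum_iq_i,\qquad p_i=P-q_i.\tag{A.2}$$
By (1) and (A.2), the $x_i$ solve a differential system with a $C^R$ right-hand side. Hence $x_i$, $q_i$ and $p_i$ are $C^{R+1}$.

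**Step 1: Orders of magnitude.** Let $W_i=\prod_{j\ne i}G_j$, so that $e^{-IM}\le W_i\le1$. By (1), $(X_iW_i)'=x_i'W_i$. Since $X_i(-\infty)=x_i(-\infty)$, integration gives $X_i\ge e^{-IM}x_i$. Therefore $X_i\asymp x_i$ and $x_iq_i\asymp e^s$. Since $x_i>e^s$, we also have $q_i\lesssim1$.

Now sum the relations $x_i\sum_{j\ne i}x_j'\asymp e^s$ over $i$ and integrate. At most one $x_i(-\infty)$ is positive, so
$$\sum_{i<j}x_ix_j\asymp e^s.$$
At $\bar s$ this gives $e^{\bar s}\asymp1$.

At a given $s$, choose a bidder $i^*$ with the largest $p_i$, or equivalently the largest $x_i$. Call $i^*$ the leader and the others followers. Put $\bar x=\max_ix_i$ and $\underline x=\min_ix_i$. A follower has $P/2\le q_j\le P$, so all followers satisfy $x_j\asymp e^s/P\asymp\underline x$. It follows that
$$\bar x\,\underline x\asymp e^s,\qquad p_{i^*}\asymp P\asymp\bar x,\qquad q_{i^*}\asymp\underline x.$$
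The last relation shows that every follower has $p_j\lesssim\underline x$, and that at least one has $p_j\asymp\underline x$.

**Step 2: Every follower has $p_j\gtrsim x_j$.** Differentiating $q_i=e^s/X_i$ gives
$$q_i'=q_i+q_i^2-N_ip_i,\qquad N_i=e^{-s}q_i^2/k_i(x_i).\tag{A.3}$$
Put $N=\bar x/\underline x\ge1$. Followers have $N_j\asymp N$, so $\sum_iN_ip_i\gtrsim\bar x$ by Step 1. Also $\sum_iq_i^2\le(I-1)P^2$ and $P^2-q_j^2\le2Pp_j$. For a follower $j$, (A.2) and (A.3) then give
$$p_j'\le(1+2P+N_j)p_j-\frac1{I-1}\sum_iN_ip_i\le N(Cp_j-cx_j).$$

Choose $0<c_0<c/C$ so small that a leader always has $p_i/x_i>c_0$. Wherever $p_j/x_j\le c_0$, bidder $j$ is a follower and $(p_j/x_j)'<0$. So if this inequality holds once, it holds up to $\bar s$. This is impossible, because at $\bar s$ all the $x_i$ are equal and any bidder can be taken as leader. Since $x_i'\asymp p_i$, part (i) follows.

**Step 3: Higher derivatives.** We show by induction that $x_i\in O_n(x_i)$ for all $i$ and all $n\le R+1$. The other claims in (ii) then follow from $X_i=x_i-e^s$, $q_i=e^s/X_i$ and $p_i=k_i(x_i)x_i'$.

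The case $n=1$ is part (i). Suppose the claim holds for some $n\le R$. Then $q_i\in O_n(q_i)$, $N_i\in O_n(N_i)$ and $p_i\in O_{n-1}(x_i)$. Put $z_i=p_i^{(n)}$. Since $x_i'=p_i/k_i(x_i)$, it suffices to prove $|z_i|\lesssim x_i$. By (A.2), $|z_i|\lesssim\bar x$. This settles the leader, and it settles all bidders on $\{N\le N_0\}$ for any constant $N_0$.

Take $N_0$ large and consider a connected component of $\{N>N_0\}$. The leader is unique there and does not change. Since $N(\bar s)=1$, the component has a right endpoint at which $N=N_0$. The average $\bar z$ of the followers' $z_j$ equals $q_{i^*}^{(n)}/(I-1)=O(\underline x)$. Differentiating $p_j'=P'-q_j-q_j^2+N_jp_j$ a further $n$ times gives, for each follower,
$$z_j'=P^{(n+1)}+N_j(z_j-\bar z)+O(\bar x).$$

Let $\Lambda^2=\sum_{j\ne i^*}(z_j-\bar z)^2$. The common term $P^{(n+1)}$ cancels in the derivative of $\Lambda^2$. Where $\Lambda>0$ we obtain $\Lambda'\ge N(c\Lambda-Cq_{i^*})$, and hence
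$$\big(\ln(\Lambda/q_{i^*})\big)'\ge N(c-Cq_{i^*}/\Lambda)-C.$$
These constants do not depend on $N_0$. For $N_0$ large, the right side is positive whenever $\Lambda/q_{i^*}$ exceeds some constant $C_1$. So $\Lambda/q_{i^*}$ is at most the larger of $C_1$ and its value at the right endpoint, which is $O(N_0)$. Thus $|z_j|\le\Lambda+|\bar z|\lesssim x_j$. ∎

By Lemma 1, each $x_i$ tends to zero exponentially as $s\to-\infty$ and changes by a bounded factor over intervals of bounded length. Put $K_i(v)=\int_0^vk_i$ and $w_i=K_i(x_i)$. Then $G_i^\circ\asymp w_i\asymp x_i$, and
$$w=\sum_{j\ge2}w_j,\qquad w'=q\asymp w,\qquad xw\asymp e^s,\qquad w\in O_3(w),\qquad g\asymp x,\qquad A\in O_1(x^2/w).\tag{A.4}$$

**Lemma 2.** *Under A2, with $\rho=\rho(k)$, we have $x^{\max(\rho,2)}\lesssim w\lesssim x^\rho$. If $\rho\ge2$, then*
$$x\asymp e^{s/(1+\rho)},\qquad w\asymp x^\rho,\qquad q_j\asymp x\ \text{ and }\ x_j\asymp w\ \ (j\ge2),\qquad A\in O_2(x^2/w).$$

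*Proof.* For $j\ge2$ we have $p_1\le q_j\le p_1+q$. Also $x_j=e^s(1+q_j)/q_j$ and $q_j\lesssim\bar x$, so
$$w_j=k_j(0)\,e^sq_j^{-1}e^{O(\bar x)}.$$
Since $qx=e^s(1+q)$,
$$\frac{d\ln w}{d\ln x}=\frac{q\,x\,k_1(x)}{w\,p_1}=\frac{k_1(0)e^s}{w\,p_1}\,e^{O(\bar x)}.$$
Combining these relations gives
$$\rho\,e^{-C\bar x}\le\frac{d\ln w}{d\ln x}\le\rho\,(1+q/p_1)\,e^{C\bar x}.$$
By Lemma 1, $\int\bar x\,d\ln x\lesssim1$. At $\bar s$ we have $x=1$ and $w\asymp1$. Integrating the left inequality from $s$ to $\bar s$ yields $w\lesssim x^\rho$.

Let $\nu=\max(\rho,2)$ and suppose $w(s)<x(s)^\nu$. Let $s'$ be the first point to the right of $s$ at which $w=x^\nu$, or $\bar s$ if there is none. On $[s,s']$ we have $q/p_1\lesssim w/x\le x$, so $d\ln w/d\ln x\le\nu+C\bar x$. Hence $w(s)/x(s)^\nu\gtrsim w(s')/x(s')^\nu\gtrsim1$.

If $\rho\ge2$, then $w\asymp x^\rho\le x$. The orders of $x$, $q_j$ and $x_j$ follow from $xw\asymp e^s\asymp x_jq_j$ and $p_1\le q_j\le p_1+q$. Every $q_i$ is then in $O_2(x)$, so $p_1\in O_2(x)$ by (A.2). As $g=p_1G_1$, this gives the claim about $A$. ∎

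### Proof of Proposition 1

In Steps 1 to 3, constants may depend on $k$ but not on $L$ or on the numbers $s_1$ and $\varepsilon$ introduced below.

**Step 1: The alternative structure.** Put $u=e^{s/(1+\rho)}$, so that $x\asymp u$ and $w\asymp u^\rho$. Fix $s_1<\bar s$ and $\varepsilon>0$. Define $s_L$ by $u(s_L)^\rho=\eta$, and take $L$ so large that $s_1-s_L\ge3$. Let
$$J_L=\int_{s_L}^{s_1}u^{4-\rho}\,ds,\qquad \tau=\frac{\varepsilon}{\sqrt{LJ_L}},\qquad \varphi(s)=\tau\,u(s)^2\,\chi_0(s-s_L)\,\chi_0(s_1-s).$$
On $[s_L,s_1]$ we have $J_L\gtrsim u^{4-\rho}$ and $L^{-1/2}\le u^{\rho(R+1/2)}$. Hence $\tau u^2\lesssim\varepsilon u^{\rho(R+1)}$, and
$$\varphi\in O_{R+1}(\varepsilon w^{R+1}).$$

Set $\tilde p_2=p_2+\varphi$ and $\tilde p_i=p_i$ for $i\ne2$. Define
$$\tilde q_i=\sum_{j\ne i}\tilde p_j,\qquad \tilde x_i=e^s(1+1/\tilde q_i).$$
Then $\tilde x_2=x_2$, and $\tilde x_i-x_i=-X_i\varphi/\tilde q_i$ for $i\ne2$. By Lemma 2, $x_i\gtrsim w$ and $q_i\gtrsim w$ for every $i$. Therefore
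$$\tilde x_i-x_i\in O_{R+1}(\varepsilon x_i^{R+1}),\qquad \tilde p_i-p_i\in O_{R+1}(\varepsilon x_i^{R+1}).\tag{A.5}$$

For small $\varepsilon$ we have $\tilde x_i'\asymp x_i$, and $\tilde x_i=x_i$ outside $[s_L,s_1]$. We can thus define $\tilde k_i$ on $(0,1]$ by
$$\tilde k_i(\tilde x_i)=\tilde p_i/\tilde x_i'.$$
This function is positive and $C^R$, and it equals $k_i$ near $0$. It therefore extends to $[0,1]$, with $\rho(\tilde k)=\rho$. It is $C^\infty$ if $k$ is. The $\tilde x_i$ satisfy (1) for $\tilde k$ and vanish at $-\infty$, so they form its equilibrium.

To bound $\tilde k-k$, put $\zeta_n=\tilde k_i^{(n)}(\tilde x_i)-k_i^{(n)}(x_i)$. Then
$$\zeta_0=\frac{\tilde p_i-p_i}{\tilde x_i'}+k_i(x_i)\Big(\frac{x_i'}{\tilde x_i'}-1\Big),\qquad \zeta_{n+1}=\frac{\zeta_n'}{\tilde x_i'}+k_i^{(n+1)}(x_i)\Big(\frac{x_i'}{\tilde x_i'}-1\Big).$$
By (A.5), $x_i'/\tilde x_i'-1\in O_R(\varepsilon x_i^R)$. Induction gives $\zeta_n\in O_{R-n}(\varepsilon x_i^{R-n})$ for $n\le R$. Moreover $|\tilde x_i-x_i|\lesssim\varepsilon$, and each $k_i^{(n)}$ is uniformly continuous. So $\|\tilde k-k\|_R\le\epsilon_0$ for small $\varepsilon$, which proves (i).

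The new bid distributions are $\tilde G_i(s)=\exp(-\int_s^{\bar s}\tilde p_i)$, which proves (ii).

**Step 2: The two samples are close.** Let $\Phi(s)=\int_s^{\bar s}\varphi$ and $u_1=u(s_1)$. Then $0\le\Phi\lesssim\tau u_1^2$ and $\tilde G_2=G_2e^{-\Phi}$. The likelihood ratio for one auction is $e^{-\Phi}(1+\varphi/p_2)$ evaluated at $S_2$, and it is $e^{-\Phi(-\infty)}$ if bidder 2 does not bid. The chi-square divergence is therefore at most a constant times
$$\sup\Phi^2+\int\frac{\varphi^2}{p_2}\,ds\lesssim\tau^2u_1^4+\tau^2J_L\lesssim\tau^2J_L=\frac{\varepsilon^2}{L}.$$
For $L$ auctions it is at most $e^{C\varepsilon^2}-1$. For small $\varepsilon$, the total variation distance between the two samples is thus at most $1/2$.

**Step 3: The two parameters are separated.** Since $g$ is unchanged,
$$\theta(k)-\theta(\tilde k)=\int_{-\infty}^{s_1}\big[m(x,e^s,H)-m(\tilde x,e^s,He^{-\Phi})\big]\,g\,ds.$$
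Removing the factor $e^{-\Phi}$ changes this by $O(\tau u_1^3)=O(\tau J_Lu_1^{\rho-1})$.

If $s_1$ is sufficiently negative, A3-(ii) ensures that $m_1(v,e^s,H(s))$ has a constant sign and is bounded away from zero for $v\le x(s_1)$ and $s\le s_1$. Also $x-\tilde x\asymp u^{1-\rho}\varphi\ge0$ and $g\asymp u$. The remaining integral therefore has absolute value at least
$$c\,\tau\int_{s_L+1}^{s_1-1}u^{4-\rho}\,ds\gtrsim\tau J_L.$$
Fix $s_1$ so negative that this term dominates. Then $|\theta(k)-\theta(\tilde k)|\gtrsim\varepsilon\sqrt{J_L/L}$.

**Step 4: Conclusion.** With $s_1$ and $\varepsilon$ now fixed, the substitution $t=u^\rho$ shows that $J_L\asymp L\delta_L(\rho)^2$. So the parameters differ by at least $2c\,\delta_L(\rho)$ for some $c>0$. By Le Cam's two-point argument (Tsybakov, 2009, Chapter 2), the two probabilities in (iii) sum to at least one minus the total variation distance, which is at least $1/2$. ∎

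### Proof of Proposition 2

We first check that the model is continuous in $k$. Let $k^n\to k$ in $\mathcal K_\infty^\rho$. All these structures lie in one class $\mathcal K_1(M)$. By Lemma 1, the endpoints $\bar s^n$ are bounded, and the functions $t\mapsto x_i^n(\bar s^n+t)$ are bounded in $C^2(-\infty,0]$ and bounded above by $e^{ct}$. Their derivatives and the markups are bounded away from zero on compact sets.

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which the endpoints converge and these functions converge locally in $C^1$. The limit satisfies the equilibrium conditions for $k$, so by uniqueness it is the equilibrium of $k$. Hence the bid densities converge almost everywhere, and the probabilities of no bid converge. By Scheffé's lemma, the law of the data converges in total variation for each $L$. It also follows from (2) that $\theta(k^n)\to\theta(k)$.

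Consequently the sets
$$E_n=\big\{k\in\mathcal K_\infty^\rho:\ \Pr\nolimits_k(\sqrt L\,|\check\theta_L-\theta(k)|>n)\le\tfrac15\ \text{ for all }L\ge n\big\}$$
are closed. Every neighborhood of a structure $k$ contains $\{\tilde k\in\mathcal K_\infty^\rho:\|\tilde k-k\|_R\le\epsilon_0\}$ for some $R$ and $\epsilon_0$. For $\rho\ge4$ and every $R$, $\sqrt L\,\delta_L(\rho)\to\infty$. Proposition 1 therefore shows that no neighborhood is contained in $E_n$. The set in Proposition 2 lies in $\bigcup_nE_n$ and is thus meager. ∎

### Proof of Proposition 3

The main work is a deterministic comparison of two structures. A tilde marks objects that belong to $\tilde k$.

**Lemma 3.** *Fix $T\ge1$. For $L$ large, uniformly over $k,\tilde k\in\mathcal K_R(M)$ with $d(G,\tilde G)\le T$,*
$$\Big|\theta(\tilde k)-\theta(k)+\int a_k\,d(\tilde H-H)\Big|\lesssim\delta_L(\rho(\tilde k)),\qquad \int a_k^2\,d\tilde H\lesssim L\,\delta_L(\rho(\tilde k))^2,$$
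*where the constants may also depend on $T$.*

*Proof.* Let $s^*$ be the smaller of the two upper endpoints of log bids. Recall that $w(s_0)=\eta$, and define $s_-$ by $G_1^\circ(s_-)=4TL^{-1/2}$. By Lemma 1, $s^*$ is bounded. Both $s_0$ and $s_-$ tend to $-\infty$ uniformly and are at least $-C\ln L$. Put
$$\Delta=\tilde w-w,\qquad J=\int_{s_0}^{s^*}\frac{x^4}{w}\,ds.$$

**Step 1: Comparability.** For large $L$, the second term of $d$ gives
$$|\tilde G_i^\circ-G_i^\circ|\lesssim\eta^{R+1}(1+G_i^\circ/\eta)^{5/8}.$$
Since $w_i=\ln(1+G_i^\circ/G_i(-\infty))$, we have $|\tilde w_i-w_i|\lesssim|\tilde G_i^\circ-G_i^\circ|+L^{-1/2}G_i^\circ$. The last term is at most $\eta^{R+1}(G_i^\circ/\eta)^{1/2}$. Hence, for $s\le s^*$,
$$|\Delta|\le\sum_{j\ge2}|\tilde w_j-w_j|\lesssim\eta^{R+1}(1+w/\eta)^{5/8}.\tag{A.6}$$

In particular $\tilde w\asymp w$ on $[s_0,s^*]$. On $[s_-,s^*]$ we have $|\tilde G_1^\circ-G_1^\circ|\le G_1^\circ/2$, so $\tilde x\asymp x$. Because $xw\asymp e^s\asymp\tilde x\tilde w$, each of these two relations implies the other. Thus
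$$\tilde x\asymp x,\qquad \tilde q\asymp\tilde w\asymp w,\qquad \Delta\in O_3(w)\qquad\text{on }[\min(s_-,s_0),s^*].\tag{A.7}$$

Lemma 2 applied to $\tilde k$ now gives $x\lesssim w^{1/\nu}$ on $[s_0,s^*]$, where $\nu=\max(\rho(\tilde k),2)$. Using $ds\asymp dw/w$, we obtain
$$1+\frac{x(s_0)^4}{\eta}\lesssim J\lesssim1+\int_\eta^1t^{4/\nu-2}\,dt\lesssim L\,\delta_L(\rho(\tilde k))^2.\tag{A.8}$$
The first inequality comes from the unit intervals at the two ends of $[s_0,s^*]$.

The measure $a_k^2\,d\tilde H$ is supported in $[s_0,s^*]$, where $|a_k|\lesssim x^2/w$ and $\tilde H'\lesssim w$. So $\int a_k^2\,d\tilde H\lesssim J$, which proves the second claim. For the first claim, it suffices to obtain the bound $\sqrt{J/L}$.

**Step 2: Linearization.** Let $\mu=m(x,e^s,H)$. Both $G_1$ and $\tilde G_1$ put mass $O(L^{-1/2})$ above $s^*$, because one of them puts none there. The function $\tilde\mu$ has bounded variation, since its three arguments are monotone and bounded. Integrating $\int\tilde\mu\,d(\tilde G_1-G_1)$ by parts gives
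$$\theta(\tilde k)-\theta(k)=\int_{-\infty}^{s^*}(\tilde\mu-\mu)\,g\,ds+O(L^{-1/2}).$$
By (1), $\tilde x-x=-X\Delta'/\tilde q=-X\Delta'/q+X\Delta'^2/(q\tilde q)$. Also $|\tilde H-H|\lesssim L^{-1/2}$. On the range in (A.7), it follows that
$$(\tilde\mu-\mu)\,g=-A\Delta'+O\big(x^2(\Delta'/w)^2+L^{-1/2}g\big).\tag{A.9}$$

Put $\chi=\chi_0(\cdot-s_0)$ and $\omega=(1-\chi)\chi_0(\cdot-s_-)$. We split the integral with the weights $\chi$, $\omega$ and $1-\chi-\omega$. The last weight vanishes above $s_-+1$, so it contributes $O(G_1^\circ(s_-+1))=O(L^{-1/2})$. For the other two we use (A.9).

**Step 3: The weight $\chi$.** We have $\Delta'=\tilde H'/\tilde H-H'/H$. Replacing $1/\tilde H$ by $1/H$ changes $\int\chi A\Delta'$ by $O(L^{-1/2}\int x^2ds)=O(L^{-1/2})$. Above $s^*$, the measure $a_k\,d\tilde H$ vanishes and $|a_k|\,dH\lesssim dG_1$. Therefore
$$\int_{-\infty}^{s^*}\chi A\Delta'\,ds=\int a_k\,d(\tilde H-H)+O(L^{-1/2}).$$

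On $[s_0,s^*]$, (A.6) gives $|\Delta|/w\lesssim\eta^R(\eta/w)^{3/8}$. By (A.1) with $n=3$,
$$(\Delta'/w)^2\lesssim\eta^{4R/3}(\eta/w)^{1/2}=\eta^{R/3}(Lw)^{-1/2}.$$
By the Cauchy–Schwarz inequality, the quadratic term in (A.9) contributes at most $C\eta^{R/3}\sqrt{J\ln L/L}\lesssim\sqrt{J/L}$.

**Step 4: The weight $\omega$.** The function $\omega$ is smooth and vanishes outside $[s_-,s_0+1]$. After an integration by parts, it remains to show that
$$\mathcal R=\Big|\int(\omega A)'\Delta\,ds\Big|+\int\omega\,x^2(\Delta'/w)^2\,ds\lesssim\sqrt{J/L}.$$
We may assume $s_-<s_0+1$. Cover $[s_-,s_0+1]$ by $O(\ln L)$ consecutive unit intervals contained in $[s_-,s_0+2]$. On these intervals (A.7) holds, and (A.6) gives $|\Delta|\lesssim\eta^{R+1}$.

*Step 4.1: $\rho(k)<2$.* Here $x^2\lesssim w$ by Lemma 2, so $|(\omega A)'|\lesssim1$. By (A.1) with $n=2$ and $\alpha=C\min(\eta^{R+1},w)$, we have $\Delta'^2\lesssim\eta^{R+1}w$. Hence $\mathcal R\lesssim\eta^{R+1}\ln L\lesssim L^{-1/2}$, which suffices by (A.8).

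*Step 4.2: $\rho(k)\ge2$.* Now $x(s_0)\gtrsim\eta^{1/2}$, so $s_-<s_0$ for large $L$. For a unit interval $U=[t,t+1]\subset[s_-,s_0+2]$, define
$$\|f\|_U=\sup_{s\in U}\Big|\int_t^sf\Big|.$$
Then $\|f\|_U\le\sup_U|f|$, and integration by parts gives
$$\|\psi f\|_U\le\big(\sup_U|\psi|+\sup_U|\psi'|\big)\|f\|_U.\tag{A.10}$$
In bounds on $U$, the functions $x$ and $w$ may be evaluated at any point of $U$.

We first compare the rivals' inverse strategies. Fix $j\ge2$. From $\tilde p_1\le\tilde q_j\le\tilde p_1+\tilde q$, (A.7) and Lemma 2, we get $\tilde q_j\asymp q_j\asymp x$ and $\tilde x_j\asymp x_j\asymp w$. Let $\Gamma=\ln(\tilde W_j/W_j)$, where $W_j=\prod_{i\ne j}G_i$. Then
$$|\Gamma|\lesssim L^{-1/2}\lesssim x,\qquad \Gamma'=\tilde q_j-q_j,\qquad |\Gamma''|\lesssim x.$$
So $\|\Gamma'\|_U\lesssim L^{-1/2}$, and $\Gamma'^2\lesssim L^{-1/2}x$ by (A.1). Bidder $j$'s first-order condition gives $\tilde x_j-x_j=-X_j\Gamma'/\tilde q_j$, and hence
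$$K_j(\tilde x_j)-K_j(x_j)=-\frac{k_j(x_j)X_j}{q_j}\,\Gamma'+O\big(w\,\Gamma'^2/x^2\big).$$
The coefficient of $\Gamma'$ is in $O_1(w/x)$. By (A.10),
$$\|K_j(\tilde x_j)-K_j(x_j)\|_U\lesssim L^{-1/2}w/x.\tag{A.11}$$

Next we compare the rivals' value distributions. With $D=\tilde K_j-K_j$,
$$\tilde w_j-w_j=D(\tilde x_j)+K_j(\tilde x_j)-K_j(x_j).\tag{A.12}$$
On $U_0=[s_0,s_0+1]$, (A.6), (A.11) and $x(s_0)\gtrsim\eta^{1/2}$ give $\|D(\tilde x_j)\|_{U_0}\lesssim\eta^{R+1}$. Put $v_n=\tilde x_j(s_0+n)$ for $n=0,1,2$, so that $v_1-v_0\asymp v_2\asymp\eta$. Let $\Psi(v)=\int_{v_0}^vD$. Applying (A.10) with $\psi=\tilde x_j'$ shows that $|\Psi|\lesssim\eta^{R+2}$ on $[v_0,v_1]$.

Let $\Pi$ be the Taylor polynomial of $\Psi$ at $0$ of degree $R+1$. Since $|\Psi^{(R+2)}|\le2M$, on $[0,v_2]$ we have $|\Psi-\Pi|\lesssim\eta^{R+2}$ and $|\Psi''-\Pi''|\lesssim\eta^R$. Thus $|\Pi|\lesssim\eta^{R+2}$ on $[v_0,v_1]$. After rescaling this interval to unit length, the equivalence of norms on polynomials of degree at most $R+1$ gives $|\Pi''|\lesssim\eta^R$ on $[0,v_2]$. Hence $|D'|=|\Psi''|\lesssim\eta^R$ there. As $D(0)=0$, we conclude that $|D(\tilde x_j)|\lesssim\eta^Rw$ on $[s_-,s_0+2]$.

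Insert this bound and (A.11) into (A.12), and sum over $j\ge2$. For every $U$,
$$\|\Delta\|_U\lesssim\gamma w,\qquad \gamma=\eta^R+L^{-1/2}/x\lesssim1.$$
By Lemma 2, $(\omega A)'\in O_1(x^2/w)$. So (A.10) gives $|\int_U(\omega A)'\Delta|\lesssim x^2\gamma$. Applying (A.1) with $n=4$ and $j=2$ to the primitive of $\Delta$ on $U$ gives $(\Delta'/w)^2\lesssim\gamma$.

Each interval of the cover thus contributes $O(\eta^Rx^2+L^{-1/2}x)$ to $\mathcal R$. Since $x$ grows geometrically from one interval to the next,
$$\mathcal R\lesssim\eta^Rx(s_0)^2+L^{-1/2}=L^{-1/2}\big(x(s_0)^2\eta^{-1/2}+1\big)\lesssim\sqrt{J/L}$$
by (A.8). ∎

We now complete the proof of Proposition 3. Let $k$ be the true structure and $G$ its bid distributions. We claim that $\mathrm E\,d(\mathbb G,G)\lesssim1$.

For the first term of $d$, this is the Dvoretzky–Kiefer–Wolfowitz inequality. For the second, fix $z>0$ and condition on the number of bids of bidder $i$ in $\{s>-\infty:G_i^\circ(s)\le z\}$. The same inequality, together with the binomial variance of that number, gives
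$$\mathrm E\sup_{G_i^\circ\le z}|\mathbb G_i^\circ-G_i^\circ|\lesssim\sqrt{z/L}.$$
Use $|\alpha^{3/8}-\beta^{3/8}|\le|\alpha-\beta|\,\beta^{-5/8}$ and split the range of $G_i^\circ$ at the points $z=2^n\eta$. The second term of $d$ then has expectation at most
$$C\eta^{-R-1}\sum_{n\ge0}2^{-5n/8}\sqrt{2^n\eta/L}\lesssim1.$$

Let $\hat G$ be the bid distributions of $\hat k$. Then $d(\hat G,G)\le2d(\mathbb G,G)+1$, so the event $\{d(\hat G,G)\le T\}$ has probability at least $1-C/T$. Write
$$\hat\theta-\theta(k)=-\Big[\theta(k)-\theta(\hat k)+\int a_{\hat k}\,d(H-\hat H)\Big]-\Big[\frac1{\lceil L/2\rceil}\sum_{\ell>\lfloor L/2\rfloor}a_{\hat k}(Y_\ell)-\int a_{\hat k}\,dH\Big].$$
On that event, apply Lemma 3 with $(\hat k,k)$ in place of $(k,\tilde k)$. The first bracket is $O(\delta_L(\rho(k)))$. Given the first half of the sample, the second bracket has mean zero and variance $O(\delta_L(\rho(k))^2)$. All constants are uniform over $\mathcal K_R(M)$. Chebyshev's inequality, followed by $T\to\infty$, proves the proposition. ∎
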